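\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}

\begin{document}

\title{Power variations and detection boundaries for co-jumps:\\ from small noise to constant noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the co-jumps of two log-prices can be before $n$ regularly spaced noisy observations cease to reveal them. The prices are semimartingales with bounded drift and a bounded rate of predictable quadratic variation. No smoothness is required of volatilities or jump intensities. The noise is i.i.d., sub-Gaussian and independent of the prices, with any scale $\epsilon_n\le1$. We measure a co-jump by the smaller of its two absolute components. The sum of the fourth powers of these sizes is detectable above the rate $\max\{n^{-1},(\epsilon_n^2/n)^{7/12}\}$, and for Gaussian noise no test is uniformly consistent below it. Thus noise up to $n^{-5/14}$ does not change the rate. Under constant noise, co-jumps that carry a fixed amount of quadratic variation are detectable down to size $n^{-7/24}$, below the scale $n^{-1/4}$ of the usual pre-averaging. The same boundary holds for the jumps of one price. For a single co-jump the boundary is $\max\{n^{-1/4},(\epsilon_n^2\log n/n)^{1/6}\}$, again with the lower bound for Gaussian noise.
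\end{abstract}

\section{Introduction}

A jump that hits two assets at once is a different risk from two separate jumps, and high-frequency data are the main tool for telling them apart. At the highest frequencies the data contain market microstructure noise. A standard model is
\begin{equation}\label{model}
Y_l=X_{l/n}+\epsilon_nv_l,\qquad l=0,\dots,n,
\end{equation}
where $X$ is the two dimensional log-price and the $v_l$ are i.i.d.

For $\epsilon_n=0$, \cite{JT} built co-jump tests from the sum of products of squared returns. This sum is of order $1/n$ when the jumps are disjoint. \cite{MV} treated asynchronous observations, and \cite{BW} gave a bootstrap test for constant $\epsilon_n$. Our starting point is \cite{Ku}, who studied the \emph{small noise} case $\epsilon_n\asymp n^{-1/2}$. He showed that such noise already changes the limit law of the Jacod--Todorov statistic, and he corrected the test. These results concern a fixed process. They leave open how much information about co-jumps the noise destroys, and at what noise level the loss begins.

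Volatility estimation suggests an answer. There the loss begins at $\epsilon_n\asymp n^{-1/2}$, and beyond this level the data are worth $\sqrt n/\epsilon_n$ noise-free observations \citep{GJ}. Accordingly, jump tests under constant noise average over about $\sqrt n$ observations \citep{AJL,LM}, and $n^{-1/4}$ is the benchmark for the size of a detectable jump; see the discussion in \cite{BHR}. The dense local alternatives of \cite{MF} also consist of jumps of size $n^{-1/4}$.

We show that this answer is wrong for co-jumps. We work uniformly over semimartingales with bounded drift and a bounded rate of predictable quadratic variation. Upper bounds hold for independent sub-Gaussian noise of unknown law, and lower bounds are for Gaussian noise.

Our first and main aim is the detection boundary for power variations of the co-jumps. For the fourth power it is
\begin{equation}\label{rate}
r_n=n^{-1}\vee(\epsilon_n^2/n)^{7/12},
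\end{equation}
and for a power $p\in(2,4]$ it is $r_n^{p/2-1}$. The lower bound holds even with constant volatility and finitely many jumps. The same rates hold for testing whether one price jumps at all, when its volatility is only known to be bounded. Our second aim is the boundary for a single co-jump among arbitrary idiosyncratic jumps. In terms of jump sizes the results are as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
 & co-jumps with fixed & a single\\
 & quadratic variation & co-jump\\
\hline
boundary without noise & $n^{-1/2}$ & $n^{-1/4}$\\
largest $\epsilon_n$ with the same boundary & $n^{-5/14}$ & $n^{-1/4}(\log n)^{-1/2}$\\
boundary under constant noise & $n^{-7/24}$ & $(\log n/n)^{1/6}$\\
guess from replacing $n$ by $\sqrt n$ & $n^{-1/4}$ & $n^{-1/8}$\\
\hline
\end{tabular}
\end{center}

Our statistic uses pre-averaging \citep{JLMPV} and a form of truncation \citep{Ma}. Its new ingredient is a martingale identity that allows one of the four factors of a fourth-order variation to be averaged over a much longer window than the others. The lower bound rests on moment matching for Gaussian mixtures, as in \cite{LNS} and \cite{CL}. What is new there is a pair of martingales, one with co-jumps and one without, whose paths have the same first two moments given the endpoint. The minimax formulation without smoothness conditions follows \cite{JR}, who studied integrated volatility without noise; see \cite{Pa} for the covariance of L\'evy processes.

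Section 2 gives the setting. Section 3 constructs the statistic, and Section 4 states the detection boundaries. Section 5 discusses their limits. All proofs are in Appendix A.

\section{Setting}

We observe (\ref{model}) with a deterministic $\epsilon_n\in[0,1]$. The process $X=(X^{(1)},X^{(2)})$ is defined on a filtered probability space with time set $[0,1]$, and it may depend on $n$. Fix $A>0$.

\begin{assumption}
$X_t=X_0+\int_0^tb_s\,ds+M_t$, where $\|b\|\le A$ and $M$ is a square-integrable martingale with $d\langle M^{(m)}\rangle_t\le A\,dt$ for each component $m$.
\end{assumption}

We write $\mathcal S(A)$ for this class. For large $A$ it contains any given It\^o semimartingale whose drift, volatility and second moment of the spot L\'evy measure are bounded. Jumps of infinite variation, leverage and mutually exciting jumps are allowed.

\begin{assumption}
The vectors $v_l$ are i.i.d., centered and independent of $\mathcal F_1$. Their law does not depend on $n$, and $E\exp(c\|v_0\|^2)<\infty$ for some $c>0$.
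\end{assumption}

The components of $v_l$ may be dependent. By \emph{Gaussian noise} we mean that $v_l$ is a standard normal vector.

Put $x_s=\Delta X^{(1)}_s$, $y_s=\Delta X^{(2)}_s$ and $m_s=|x_s|\wedge|y_s|$, and define
\[
B=\sum_{s\le1}x_s^2y_s^2,\qquad Q_p=\sum_{s\le1}m_s^p,\qquad Q_\infty=\max_{s\le1}m_s .
\]
The path has no co-jump exactly when $B=0$. We measure co-jumps by $m_s$ because both components have to be detected. As in \cite{JT}, the hypotheses are properties of the path. For $\rho>0$ the minimax risk is
\[
\mathcal R_n(p,\rho)=\inf_\varphi\Big\{\sup_{X\in\mathcal S(A)}P(\varphi=1,\ B=0)+\sup_{X\in\mathcal S(A)}P(\varphi=0,\ Q_p\ge\rho)\Big\},
\]
where $\varphi$ ranges over all tests based on $Y_0,\dots,Y_n$. Both errors are counted, so either hypothesis may serve as the null. Every $O_P$ below is uniform over $\mathcal S(A)$.

\section{A Fourth-Order Power Variation under Noise}

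\subsection{The idea}

This subsection is only motivation. Average the data over cells of length $w$, so that each average has noise variance $\eta^2=\epsilon_n^2/(nw)$. A sum of products of four increments of these averages has a bias of order $w$, caused by the volatility and by nearly simultaneous jumps. Its noise variance is of order $\eta^8/w$. These balance at $w=(\epsilon_n^2/n)^{4/7}$.

One can do better. Let $x$ be an increment of a martingale, $z$ a past increment and $f$ a future increment. Then
\[
(z+x+f)\cdot x(x^2-zx+z^2)=x^4+z^3x+f\,x(x^2-zx+z^2),
\]
and the last two terms have mean zero. The factor $z+x+f$ is an increment over a long interval, so it can be measured with variance $h=\epsilon_n/\sqrt n$ instead of $\eta^2$. The noise variance drops to $h\eta^6/w$, and the balance is now at $w=(\epsilon_n^2/n)^{7/12}$.

The statistic below adapts this identity to two components and to overlapping averages. Its short factors use different cells, which avoids a bias correction for the noise. Clipping protects it from large idiosyncratic jumps.

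\subsection{The statistic and its asymptotic behavior}

Let $k=2\lceil nr_n\rceil$, $w=k/n$ and
\[
K=\lceil w^{-1/7}\rceil,\quad u=\lceil K^{1/2}\rceil,\quad \eta=K^{-5/2},\quad\beta=K^{-9/4},\quad a=K^{-2}.
\]
Write $c_t(x)=(-t)\vee(x\wedge t)$ and $c=c_a$. The cells are $I_j=(t_{j-1},t_j]$ with $t_j=jw$. Let $\bar Y_j$ be the average of the $Y_l$ with $l/n\in I_j$ and $l$ even. Let $\widetilde Y_j$ be the same average over odd $l$. For $K+4\le i\le\lfloor1/w\rfloor-K-3$ define the long averages
\[
R_i=\frac1K\sum_{j=1}^K\widetilde Y_{i+3+j},\qquad L_i=\frac1K\sum_{j=1}^K\widetilde Y_{i-3-j},\qquad \widehat L_i=\frac1u\sum_{j=1}^u\widetilde Y^{(2)}_{i-3-j},
\]
and the baseline
\[
L_i^*=\widetilde Y^{(2)}_{i-4}-c_{2\beta}\big(\widetilde Y^{(2)}_{i-4}-\widehat L_i\big)-c_\eta\big(\widehat L_i-L_i^{(2)}\big).
\]
The baseline equals $L_i^{(2)}$ unless the second price has recently moved far. Suppressing the index $i$, put
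\begin{align*}
U&=\bar Y^{(1)}_{i+1}-\bar Y^{(1)}_i,& U'&=\bar Y^{(1)}_{i+2}-\bar Y^{(1)}_{i-1},& D&=\bar Y^{(2)}_{i+3}-\bar Y^{(2)}_{i-2},\\
Z&=\bar Y^{(2)}_{i-2}-L_i^*,& Z'&=\bar Y^{(2)}_{i-3}-L_i^*,\\
F_1&=R_i^{(1)}-L_i^{(1)},& F_2&=R_i^{(2)}-L_i^*.
\end{align*}
Our statistic is $S_n=\sum_i(T_i+T_i')$, where
\begin{align*}
T_i&=F_2\,U\,c(U')\,\{c(D)-c(Z')\}+\{F_1-U'+c(U')\}\,U\,Z\,c(Z'),\\
T_i'&=\{U'-c(U')\}^2\{D-c(D)\}^2 .
\end{align*}
The term $T_i'$ restores the large co-jumps that are clipped in $T_i$.

\begin{theorem}\label{th:stat}
Under Assumptions 1 and 2,
\[
\tfrac1{128}\,Q_4-O_P(r_n)\ \le\ S_n\ \le\ 35\,B+O_P(r_n).
\]
\end{theorem}

The noise level need not be known, provided $E\|v_0\|^2>0$. Put $\hat\epsilon^2=(2n)^{-1}\sum_l\|Y_l-Y_{l-1}\|^2$. The triangle inequality gives $\hat\epsilon=\epsilon_n\{(E\|v_0\|^2)^{1/2}+o_P(1)\}+O_P(n^{-1/2})$. Insert $\hat\epsilon$ in (\ref{rate}) and round to a power of two. With probability arbitrarily close to one, the result lies in a deterministic set of boundedly many values of order $r_n$. The proof of Theorem \ref{th:stat} applies to each of them.

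\section{Co-jump Tests and Their Optimality}

\subsection{Many small co-jumps}

We declare that there are co-jumps when $S_n>C_nr_n$, where $C_n\to\infty$ slowly. To show that no test does better, we build two processes from short independent pieces.

Let $P_0,P_1$ be two laws of an $\mathbb R^d$-valued c\`adl\`ag process $(z_t)_{0\le t\le1}$ with $z_0=0$. We call them \emph{matched} if:
\begin{itemize}
\item[(M1)] under each law, $-z$ has the same law as $z$, and $z^*=\sup_t\|z_t\|$ is sub-Gaussian;
\item[(M2)] $z_1$ has the same law under $P_0$ and $P_1$;
\item[(M3)] $E[z_s\otimes z_1^{\otimes l}]$ for all $l\ge0$, and $E[z_s\otimes z_t\otimes z_1^{\otimes l}]$ for $0\le l\le2$, agree under $P_0$ and $P_1$ for all $s,t$.
\end{itemize}
Given positive integers $k,N$ and $w=k/n$, set
\begin{equation}\label{concat}
X=\sigma(W+\kappa Z),\qquad Z_t=\sqrt w\sum_{j=1}^Nz^{(j)}_{(t/w-j+1)_+\wedge1}.
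\end{equation}
Here the $z^{(j)}$ are i.i.d.\ with law $P_0$ or $P_1$, and $W$ is an independent standard Brownian motion.

\begin{proposition}\label{pr:match}
Let $P_0,P_1$ be matched and let the noise be Gaussian. There is $\kappa>0$, depending only on the pair, such that the following holds for each fixed $\sigma>0$. If $w=o((\epsilon_n^2/n)^{7/12})$, one can choose $N\le1/w$ with $Nw\to1$ so that the total variation distance between the two laws of $(Y_0,\dots,Y_n)$ tends to zero. If $k=1$ and $N=n$, the two laws are equal.
\end{proposition}

In Appendix A.2 we give a matched pair of martingales of which only one has co-jumps. This leads to our main result.

\begin{theorem}\label{th:main}
Let $2<p\le4$ and $\rho_n>0$, and suppose Assumption 2 holds.
\begin{itemize}
\item[(i)] If $\rho_n/r_n^{p/2-1}\to\infty$, then $\mathcal R_n(p,\rho_n)\to0$. This is achieved by the test $1\{S_n>C_nr_n\}$ when $C_n\to\infty$ slowly enough.
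\item[(ii)] If the noise is Gaussian and $\rho_n/r_n^{p/2-1}\to0$, then $\mathcal R_n(p,\rho_n)\to1$. This remains true if $\mathcal S(A)$ is reduced to martingales with a known constant volatility and finitely many jumps.
\end{itemize}
\end{theorem}

The result can be restated without choosing a power.

\begin{corollary}\label{co:size}
Suppose Assumption 2 holds. In the definition of the risk, replace $\{Q_p\ge\rho\}$ by $\{\sum_sm_s^21\{m_s\ge\ell_n\}\ge q\}$, with $q>0$ fixed. The risk tends to $0$ if $\ell_n/\sqrt{r_n}\to\infty$. There is $q_0=q_0(A)>0$ such that it tends to $1$ if $\ell_n/\sqrt{r_n}\to0$, the noise is Gaussian and $q\le q_0$.
\end{corollary}

\subsection{Jumps of one price}

Now let $X$ and $v_l$ be one dimensional. Define $\mathcal R_n^{(1)}(p,\rho)$ as before, with the events $\{X\text{ is continuous}\}$ and $\{\sum_s|\Delta X_s|^p\ge\rho\}$.

\begin{theorem}\label{th:one}
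Let $2<p\le4$ and $\rho_n>0$, and suppose Assumption 2 holds. If $\rho_n/r_n^{p/2-1}\to\infty$, then $\mathcal R_n^{(1)}(p,\rho_n)\to0$. If the noise is Gaussian and $\rho_n/r_n^{p/2-1}\to0$, then $\mathcal R_n^{(1)}(p,\rho_n)\to1$.
\end{theorem}

This lower bound uses a rapidly changing volatility. It does not apply to models with a regular volatility, such as that of \cite{MF}.

\subsection{A single co-jump}

Put $r_n^*=n^{-1/4}\vee(\epsilon_n^2\log n/n)^{1/6}$. Take cells of $\lceil n(r_n^*)^4\rceil$ observations, let $\check Y_j$ be the average over the $j$th cell, and define
\[
S_n^*=\max_j\min_{m=1,2}\big|\check Y^{(m)}_{j+1}-\check Y^{(m)}_{j-1}\big|.
\]

\begin{theorem}\label{th:single}
Let $\rho_n>0$ and suppose Assumption 2 holds. If $\rho_n/r_n^*\to\infty$, then $\mathcal R_n(\infty,\rho_n)\to0$, and the test $1\{S_n^*>\rho_n/2\}$ achieves this. If the noise is Gaussian and $\rho_n/r_n^*\to0$, then $\mathcal R_n(\infty,\rho_n)\to1$.
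\end{theorem}

The logarithm is needed because a co-jump can undo an idiosyncratic jump that occurred just before it.

\section{Concluding Remarks}

The level $n^{-1/2}$ of the small noise approach is where noise changes the limit law of the classical statistic. It is not where co-jumps become harder to detect. Over $\mathcal S(A)$ with Gaussian noise, that happens at $n^{-5/14}$ for the power variations with $2<p\le4$, and at $n^{-1/4}(\log n)^{-1/2}$ for a single co-jump.

Our results give rates, not constants. The tests are conservative, and the tuning of $S_n$ is designed for the proof; we have not studied it in finite samples. The lower bounds for co-jumps use rapidly changing jump intensities, so smoother models or particular non-Gaussian noise laws may allow faster rates. We have not determined the boundary for $4<p<\infty$.

\appendix
\section{Proofs}

We write $\lesssim$ for an inequality up to a constant that depends only on $A$, the noise law and other fixed parameters. The sample size is taken large, and notation introduced in a proof is local to it.

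\subsection{Proofs for Section 3}

For a stopping time $\tau$ and a predictable $H$, the It\^o isometry and the Cauchy--Schwarz inequality give
\begin{equation}\label{iso}
E\Big[\Big(\int_{(\tau,1]}H\,dX^{(m)}\Big)^2\Big|\mathcal F_\tau\Big]\lesssim E\Big[\int_\tau^1H_t^2\,dt\,\Big|\mathcal F_\tau\Big].
\end{equation}
For an interval $J$, put $B(J)=\sum_{s\in J}x_s^2y_s^2$. A \emph{$J$-integral} of $X^{(m)}$ is a variable $V=\int f\,dX^{(m)}$ with a deterministic kernel satisfying $|f|\le1_J$. Let $V^{[s]}=V-f(s)\Delta X_s^{(m)}$.

\begin{lemma}\label{le:basic}
Let $X\in\mathcal S(A)$, and let $J,J'$ be intervals.
\begin{itemize}
\item[(a)] For a $J$-integral $V$, we have $E\sum_{s\in J'}\|\Delta X_s\|^2(V^{[s]})^2\lesssim|J||J'|$. Also
\[
E\sum_{s\in J,\,t\in J',\,s\ne t}x_s^2y_t^2\lesssim|J||J'|.
\]
\item[(b)] If $V$ is a $J$-integral of $X^{(1)}$ and $V'$ is a $J'$-integral of $X^{(2)}$, then $V^2V'^2\le4B(J\cap J')+\varrho$, where $\varrho\ge0$ and $E\varrho\lesssim|J||J'|$.
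\end{itemize}
\end{lemma}

\begin{proof}
(a) Split $V^{[s]}$ into the integrals over $(0,s)$ and $(s,1]$. The first is predictable in $s$, and the compensator of $\sum\|\Delta X_s\|^2$ is at most $2A\,ds$. For the second, exhaust the jumps by stopping times with disjoint graphs and apply (\ref{iso}) at each of them. For the double sum, compensate the later jump.

(b) Let $\Pi=(V^2-2\sum_{s\in J}x_s^2)_+$, and define $\Pi'$ in the same way from $V'$. With $V_t=\int_0^tf\,dX^{(1)}$ we have $V^2=\int f^2\,d[X^{(1)}]+2\int V_{t-}f\,dX^{(1)}$. Hence $\Pi\le A|J|+2|\int V_{t-}f\,dX^{(1)}|$, and two applications of (\ref{iso}) give $E\Pi^2\lesssim|J|^2$. Moreover $\Pi\le2(V^{[s]})^2$ for every $s$. The same holds for $\Pi'$. Now expand
\[
V^2V'^2\le\Big(2\sum_{s\in J}x_s^2+\Pi\Big)\Big(2\sum_{t\in J'}y_t^2+\Pi'\Big).
\]
The terms with $s=t$ give $4B(J\cap J')$. The Cauchy--Schwarz inequality bounds $E\Pi\Pi'$, and (a) bounds the other terms.
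\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stat}]
Put $h=Kw$. We use the relations
\[
r_n\asymp w\asymp K^{-7},\quad h\asymp K^{-6},\quad Kh\asymp\eta^2=K^{-5},\quad u\beta^2\asymp a^2=K^{-4},\quad \eta^2a\asymp w.
\]

\medskip\noindent
(Step 1) \emph{Reduction to bounded noise.} Let $\xi$ be a coordinate of the noise part of some $\bar Y_j$ or $\widetilde Y_j$. Since $\epsilon_n^2/k\le r_n^{5/7}\lesssim\eta^2$, we have $E|\xi|^{32}\lesssim\eta^{32}=\beta^{32}K^{-8}$. So $\mu=E[\xi1\{|\xi|\le\beta\}]$ satisfies $|\mu|\lesssim\beta K^{-8}$.

Replace $\xi$ by $-\beta\,\mathrm{sign}(\mu)$ on an independent event of probability $|\mu|/(\beta+|\mu|)$, and by $\xi1\{|\xi|\le\beta\}$ otherwise. The new variable is centered, and it differs from $\xi$ with probability $\lesssim K^{-8}$. There are $\lesssim K^7$ such variables. We may therefore assume that
\[
E\xi=0,\qquad|\xi|\le\beta,\qquad E\xi^4\lesssim\eta^4 .
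\]
The noise averages remain independent across cells and parities, and independent of $\mathcal F_1$.

Let $\G_t$ be generated by $\mathcal F_t$ and the noise averages of the cells that end by time $t$. Then (\ref{iso}) holds in this filtration. Let $\HH$ be generated by $\mathcal F_1$ and all the odd noise averages.

\medskip\noindent
(Step 2) \emph{Decomposition.} Let $\bar X_j,\widetilde X_j$ be the averages without noise. Define
\begin{align*}
\alpha&=\bar X^{(1)}_{i+1}-\bar X^{(1)}_i,&\alpha'&=\bar X^{(1)}_{i+2}-\bar X^{(1)}_{i-1},&d&=\bar X^{(2)}_{i+3}-\bar X^{(2)}_{i-2},\\
d_1&=\bar X^{(2)}_{i-2}-\widetilde X^{(2)}_{i-4},&d_2&=\bar X^{(2)}_{i-3}-\widetilde X^{(2)}_{i-4},&d_3&=X^{(2)}_{t_{i+3}}-\bar X^{(2)}_{i+3}.
\end{align*}
These are $J_i$-integrals, where $J_i=I_{i-4}\cup\dots\cup I_{i+3}$. The kernel $\chi_i\ge0$ of $\alpha$ vanishes outside $I_i\cup I_{i+1}$. On $I_i\cup I_{i+1}$ the kernels of $\alpha'$ and $d$ equal one, and those of $d_1,d_2,d_3$ vanish. Put $\mu_1=\alpha^2+\alpha'^2$, $\mu_2=d^2+d_1^2+d_2^2+d_3^2$, and
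\begin{gather*}
e=\widetilde X^{(2)}_{i-4}-L_i^*,\qquad z=e+d_1,\\
f_0=\bar X^{(1)}_{i-1}-L_i^{(1)},\qquad f_1=R_i^{(1)}-\bar X^{(1)}_{i+2},\qquad f_2=R_i^{(2)}-X^{(2)}_{t_{i+3}} .
\end{gather*}
All of these are $\HH$-measurable. We have $F_1=f_0+\alpha'+f_1$ and $F_2=z+d+d_3+f_2$. By (\ref{iso}),
\begin{equation}\label{cond}
\begin{gathered}
E[\alpha^2|\G_{t_{i-1}}]+E[\mu_1|\G_{t_{i-2}}]+E\mu_2\lesssim w,\\
Ef_0^2+E[f_1^2|\G_{t_{i+1}}]+E[f_2^2|\G_{t_{i+3}}]\lesssim h .
\end{gathered}
\end{equation}

Next we bound $e$. Let $\tilde\xi,\hat\xi,\xi^L$ be the noise parts of $\widetilde Y^{(2)}_{i-4},\widehat L_i,L_i^{(2)}$. Let $e_1,e_2$ be the signal parts of $\widetilde Y^{(2)}_{i-4}-\widehat L_i$ and $\widehat L_i-L_i^{(2)}$. They are integrals over intervals of lengths $uw$ and $h$ ending at $t_{i-4}$. Since $|\tilde\xi-\hat\xi|\le2\beta$,
\[
e=e_1'-\hat\xi+c_\eta(e_2+\hat\xi-\xi^L)\qquad\text{with }|e_1'|\le|e_1|\wedge4\beta .
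\]
Thus $|e|\le|e_1'|+|\hat\xi|+\eta$, and also $|e|\le|e_1|+|e_2|+|\xi^L|+\hat\xi^2/\eta$. As $E\hat\xi^4\lesssim\eta^4/K$, we obtain
\begin{equation}\label{ebound}
|e|\le6\beta,\qquad e^4\lesssim\eta^2e^2+\hat\xi^4+\beta^2e_1^2,\qquad Ee^2\lesssim h,\qquad Ee^4\lesssim K^{-11}.
\end{equation}

Let $\gamma,\kappa,\omega$ be the conditional means of $c(U'),c(D),c(Z')$ given $\HH$. They are deterministic functions of $\alpha'$, $d$ and $e+d_2$, respectively. The function $c$ is $1$-Lipschitz, the noise averages are centered and bounded by $\beta$, and $\beta/a=K^{-1/4}\to0$. Hence $\kappa=d$ when $|d|\le a/2$, and
\begin{equation}\label{clip}
|\gamma-c(\alpha')|\le4K^{-1/4}|c(\alpha')|,\quad|\kappa-c(d)|\le4K^{-1/4}|c(d)|,\quad|\omega-e|\le|d_2|\wedge2a .
\end{equation}
Given $\HH$, the variables $U$, $U'$, $(D,Z)$ and $Z'$ are independent, because they use different cells. Therefore
\begin{align}
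E[T_i|\HH]&=\alpha\gamma F_2(\kappa-\omega)+(f_0+f_1+\gamma)\alpha z\omega\nonumber\\
&=\Lambda_i+\alpha\gamma\kappa\,f_2-\alpha\gamma\omega\,(d_3+f_2)+\alpha z\omega\,f_1+f_0z\omega\,\alpha,\label{decomp}
\end{align}
where
\[
\Lambda_i=\alpha\gamma\{d\kappa+(z-\omega+d_3)\kappa+\omega(\kappa-d)\}.
\]
The two terms $\pm\alpha\gamma z\omega$ have cancelled.

\medskip\noindent
(Step 3) \emph{Evaluation of $\Lambda_i$ and $T_i'$.} Put $\Upsilon=|d_1|+|d_2|+|d_3|$. By (\ref{ebound}), (\ref{clip}) and $|\kappa-d|\lesssim|d|1\{|d|>a/2\}$,
\begin{equation}\label{lam}
|\Lambda_i-\alpha c(\alpha')\,d\,c(d)|\lesssim|\alpha c(\alpha')|\big\{K^{-1/4}d\,c(d)+\Upsilon|c(d)|+|d|(\Upsilon\wedge a)\big\}.
\end{equation}
In particular $|\Lambda_i|\lesssim\mu_1\mu_2$. Define
\[
g_s=x_sc(x_s)\,y_sc(y_s)\in[0,x_s^2y_s^2],\qquad G=\sum_sg_s,\qquad G'=\sum_sx_s^2y_s^21\{m_s>8a\}.
\]
Fix $\delta\in(0,1/4)$; the implicit constants in this step do not depend on it. Let $\Xi_s$ be the maximum of $|V^{[s]}|$ over $V\in\{\alpha,\alpha',d,d_1,d_2,d_3\}$. Let $\varrho_i$ be the sum of
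\[
\delta^{-2}\sum_{s\in J_i}\|\Delta X_s\|^2\Xi_s^2,\qquad\sum_{s,t\in J_i,\,s\ne t}x_s^2y_t^2,
\]
and the remainders from Lemma \ref{le:basic}(b) for the eight products in $\mu_1\mu_2$. Then $E\varrho_i\lesssim w^2/\delta^2$.

Let $\tau$ maximize $x_s^2y_s^2$ over $J_i$, and write $(x,y)=(x_\tau,y_\tau)$. Since $x_s^2y_s^2\le|x_sy_sxy|\le(x_s^2y^2+x^2y_s^2)/2$ for $s\in J_i$, we have $B(J_i)-x^2y^2\le\varrho_i$. Call $i$ \emph{clean} if $xy\ne0$ and $\Xi_\tau\le\delta m_\tau$. There are three cases.
\begin{itemize}
\item Suppose $i$ is not clean. Then $x^2y^2\le\varrho_i$, so $B(J_i)\le2\varrho_i$ and $|\Lambda_i|\lesssim\mu_1\mu_2\lesssim\varrho_i$.
\item Suppose $i$ is clean and $\tau\notin I_i\cup I_{i+1}$. Then $\chi_i(\tau)=0$, $|\alpha|\le\delta|x|$, $|\alpha'|\le2|x|$ and $|d|+\Upsilon\lesssim|y|$. By (\ref{lam}), $|\Lambda_i|\lesssim\delta g_\tau$.
\item Suppose $i$ is clean and $\tau\in I_i\cup I_{i+1}$. Then $\alpha,\alpha',d$ are within $\Xi_\tau$ of $\chi_i(\tau)x$, $x$, $y$, and $\Upsilon\le3\Xi_\tau$. So $\alpha c(\alpha')d\,c(d)=\{\chi_i(\tau)+O(\delta)\}g_\tau$, and the right side of (\ref{lam}) is $\lesssim(K^{-1/4}+\delta)g_\tau+xc(x)|y|\Xi_\tau$. The last term is at most $\delta g_\tau$ if $|y|\le a$. If $|y|>a$, it is at most $\delta|xy|c(x)^2+\delta^{-1}|xy|\Xi_\tau^2\le\delta g_\tau+\varrho_i$.
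\end{itemize}
In all cases,
\[
\Big|\Lambda_i-\sum_s\chi_i(s)g_s\Big|\lesssim(\delta+K^{-1/4})\sum_{s\in J_i}g_s+\varrho_i .
\]

For $T_i'$, note that $(|\alpha'|-2a)_+\le|U'-c(U')|\le|\alpha'|$, and likewise for $D$ and $d$. If $i$ is clean, $\tau\in I_i$ and $m_\tau>8a$, this gives $T_i'\ge x^2y^2/16$. Hence in all cases
\[
\frac1{16}\sum_{s\in I_i}x_s^2y_s^21\{m_s>8a\}-\varrho_i\le T_i'\le4B(J_i)+\varrho_i .
\]

We now sum over $i$. Each time point lies in at most eight of the $J_i$, and $\sum_i\chi_i\le1$. Outside two boundary intervals of length $\lesssim h$, we have $\sum_i\chi_i=1$ and the cells $I_i$ cover every point. For a boundary interval $J$, we have $B(J)\le(\sum_{s\in J}\|\Delta X_s\|^2)^2=O_P(h^2)=O_P(w)$. Fixing $\delta$ small, we conclude that
\begin{equation}\label{local}
\tfrac34G+\tfrac1{16}G'-O_P(w)\le\sum_i(\Lambda_i+T_i')\le34B+O_P(w).
\end{equation}

\medskip\noindent
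(Step 4) \emph{Evaluation of the remaining terms.} Let $N=\sum_i(T_i-\Lambda_i)$. We claim that
\begin{equation}\label{claim}
E[N^21\{aB\le\lambda\}]\lesssim\lambda w\qquad\text{uniformly in }\lambda\ge w .
\end{equation}
Let $\mathbf 1_t=1\{aB((0,t])\le\lambda\}$, which is adapted and nonincreasing in $t$. Put
\[
\Theta=\eta^4+\hat\xi^4+\beta^2e_1^2+a^2(d_1^2+d_2^2).
\]
This variable is $\G_{t_{i-2}}$-measurable, and $E\Theta\lesssim\eta^4$. The bounds on $e$ and (\ref{clip}) give $(z^2+\eta^2)(\omega^2+\eta^2)\lesssim\Theta$. We need two estimates:
\begin{equation}\label{two}
\sum_iE[\mathbf 1_{t_{i+3}}\mu_1\mu_2]\lesssim\lambda/a,\qquad\sum_iE[\mathbf 1_{t_{i-1}}f_0^2\Theta]\lesssim a\lambda .
\end{equation}
The first follows from Lemma \ref{le:basic}(b) and $\sum_i\mathbf 1_{t_{i+3}}B(J_i)\le8\lambda/a$.

For the second, split $f_0$ into its signal part $f_0^X$ and its noise part, whose fourth moment is $\lesssim h^2$. Every product that contains $\eta^4$, $\hat\xi^4$ or this noise part has expectation $\lesssim h\eta^4$. This follows from independence, except for the product of the two noise terms, where we use $\hat\xi^4\le\beta^2\hat\xi^2$ and the Cauchy--Schwarz inequality. These products contribute $\lesssim h\eta^4/w\asymp aw\le a\lambda$. Lemma \ref{le:basic}(b) gives
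\[
\beta^2\sum_iE[\mathbf 1_{t_{i-1}}(f_0^X)^2e_1^2]\lesssim\beta^2u\,(\lambda/a+h)\lesssim a\lambda ,
\]
because each time point lies in at most $u$ of the intervals that carry $e_1$. The terms with $a^2d_1^2$ and $a^2d_2^2$ are bounded in the same way by a multiple of $a^2(\lambda/a+h)$. This proves (\ref{two}).

\smallskip
\emph{The last four terms of (\ref{decomp}).} Let $(V_i,\tau_i)$ be one of $(f_2,t_{i+3})$, $(d_3+f_2,t_{i+2})$ and $(f_1,t_{i+1})$, and let $H_i$ be $\G_{\tau_i}$-measurable. The signal part of $\sum_iH_iV_i$ is a stochastic integral. Its kernels have supports of length $\lesssim h$, and at most $O(K)$ of them overlap. The noise part is a sum of martingale differences indexed by the cells, whose coefficients are averages of $K$ of the $H_i$. By (\ref{iso}) and the Cauchy--Schwarz inequality,
\[
E\Big(\sum_iH_iV_i\Big)^2\lesssim(Kh+\eta^2)\sum_iEH_i^2\lesssim\eta^2\sum_iEH_i^2 .
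\]
Take $H_i=\mathbf 1_{t_{i+3}}\alpha\gamma\kappa$, $H_i=\alpha\gamma\omega$ and $H_i=\alpha z\omega$, respectively. Recall that $|\gamma|,|\omega|\le a$ and $E(z^2+\omega^2)\lesssim h$. By (\ref{two}) and (\ref{cond}), $\sum_iEH_i^2\lesssim a\lambda+a^2h\lesssim a\lambda$ in each case. So each of the three sums has second moment $\lesssim\eta^2a\lambda\asymp\lambda w$. For the fourth term, (\ref{iso}) and (\ref{two}) give
\[
E\Big(\sum_i\mathbf 1_{t_{i-1}}f_0z\omega\,\alpha\Big)^2\lesssim w\sum_iE[\mathbf 1_{t_{i-1}}f_0^2\Theta]\lesssim\lambda w .
\]
The inserted indicators equal one on $\{aB\le\lambda\}$.

\smallskip
\emph{The terms $T_i-E[T_i|\HH]$.} Given $\HH$, they are centered, and independent when their indices differ by more than six. As $\mathbf 1_1$ is $\HH$-measurable, it suffices to show that $\sum_iE[\mathbf 1_1\Var(T_i|\HH)]\lesssim\lambda w$. For independent factors we have $\Var(\prod_jV_j)\le\sum_j\Var(V_j)\prod_{l\ne j}EV_l^2$. Each factor of $T_i$ has conditional variance $\lesssim\eta^2$.

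In the first product of $T_i$, the factor $F_2$ is $\HH$-measurable and $F_2^2\lesssim e^2+\mu_2+f_2^2$. The conditional variance of this product is therefore at most a constant times
\begin{align*}
&\eta^2F_2^2\{\eta^4+\eta^2(e^2+\mu_2\wedge a^2)+a^2\mu_1\}\\
&\quad\lesssim\eta^6F_2^2+\eta^4\{e^4+a^2\mu_2+f_2^2(e^2+\mu_2)\}+\eta^2a^2\mu_1(e^2+f_2^2)+\eta^2a^2\mu_1\mu_2 .
\end{align*}
By (\ref{cond}) and (\ref{ebound}), all terms but the last have expectation $\lesssim K^{-21}\asymp w^3$. By (\ref{two}), the last term contributes $\lesssim\eta^2a\lambda\asymp\lambda w$ to the sum.

In the second product, put $\Phi=F_1-U'+c(U')$. On $\{|\alpha'|\le a/2\}$ it equals $F_1$ and has conditional variance zero. Hence
\[
E[\Phi^2|\HH]\lesssim f_0^2+f_1^2+\alpha'^2\wedge a^2,\qquad\Var(\Phi|\HH)\,(\alpha^2+\eta^2)\lesssim\eta^2\mu_1 .
\]
Since $\eta^2(z^2+\omega^2+\eta^2)\lesssim\Theta$, the conditional variance of this product is at most a constant times
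\[
\eta^2(f_0^2+f_1^2+\mu_1)\Theta+\alpha^2(f_0^2+f_1^2+a^2)\Theta .
\]
By (\ref{cond}), the terms without $f_0$ have expectation $\lesssim(\eta^2h+wa^2)\eta^4\asymp w^3$. For the terms with $f_0$ we use $\mathbf 1_1\le\mathbf 1_{t_{i-1}}$, (\ref{cond}) and (\ref{two}). They contribute $\lesssim(\eta^2+w)a\lambda\lesssim\lambda w$. There are at most $1/w$ indices and $w^2\le\lambda w$, so (\ref{claim}) follows.

\medskip\noindent
(Step 5) \emph{Conclusion.} Apply (\ref{claim}) with $\lambda=2^jw$ and sum over $j\ge0$. This gives $E[N^2(aB+w)^{-3/2}]\lesssim w^{1/2}$, so
\[
|N|\le O_P(1)\,w^{1/4}(aB+w)^{3/4}.
\]
Let $\Delta^*=\sup_s\|\Delta X_s\|$, which is $O_P(1)$. If $m_s\le8a$, then $m_s^4\le64g_s$ and $ax_s^2y_s^2\le8(1+\Delta^*)g_s$. Thus
\[
Q_4\le64G+G',\qquad aB\le8(1+\Delta^*)G+G' .
\]
Young's inequality now gives $|N|\le(G+G')/32+O_P(w)$. Together with (\ref{local}) and $G,G'\le B$, this yields
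\[
\tfrac12G+\tfrac1{32}G'-O_P(w)\le S_n\le35B+O_P(w),
\]
and the theorem follows.
\end{proof}

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Proposition \ref{pr:match}]
For $k=1$ the claim follows from (M2). In the other case put $K=\lfloor\epsilon_n/(\sigma\sqrt n\,w)\rfloor$, $h=Kw$ and $N=K\lfloor1/h\rfloor$. Then $K\to\infty$ and $h\to0$. Group the $N$ cells into blocks of $K$ cells.

\medskip\noindent
(Step 1) \emph{Reduction to a Gaussian mixture.} Reveal $X$ at the ends of the blocks, and reveal the Brownian bridge of $W$ on each block. This can only increase the distance. After subtracting the revealed quantities, we are left with i.i.d.\ data from the blocks, and with independent variables whose law is the same under both hypotheses. Given $Z$, the data from the first block form a Gaussian vector with identity covariance and mean
\[
V=\Big(\frac{\kappa Z_h}{\sqrt h},\ \Big(\frac{\sigma\kappa}{\epsilon_n}\Big\{Z_{l/n}-\frac l{nh}Z_h\Big\}\Big)_{1\le l\le Kk}\Big).
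\]
Write $V=\sum_{j\le K}V_j$, where $V_j$ is the contribution of $z^{(j)}$. Split $V_j=\zeta_j+\psi_j$. The vector $\zeta_j$ has entries $\sigma\kappa\epsilon_n^{-1}\sqrt w\,z^{(j)}_{l/k-j+1}$ at the observation times in cell $j$, and zeros elsewhere. The vector $\psi_j$ is then a deterministic linear function of $z_1^{(j)}$. Since $\sigma^2wk/\epsilon_n^2\le K^{-2}$,
\begin{equation}\label{sizes}
\|\zeta_j\|\le2\kappa K^{-1}z^{(j)*},\qquad\|\psi_j\|\le2\kappa K^{-1/2}z^{(j)*}.
\end{equation}
The $\zeta_j$ lie in mutually orthogonal coordinate subspaces.

\medskip\noindent
(Step 2) \emph{Moment tensors.} Consider sequences $F=(F_p)_{p\ge0}$, where $F_p$ is a symmetric $p$-tensor. Define the product $(FF')_p=\sum_q\mathrm{Sym}(F_q\otimes F'_{p-q})$ and the norms $|F|_R=\sum_pR^p\|F_p\|$ for $R>0$, where $\|\cdot\|$ is the Euclidean norm. Symmetrization is a contraction, so these norms are submultiplicative.

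For $\vartheta=0,1$, let $M^\vartheta=(E_\vartheta V^{\otimes p}/p!)_p$, and define $M_j^\vartheta$ in the same way from $V_j$. By independence, $M^\vartheta=\prod_jM_j^\vartheta$. By (M1), odd moments vanish and $E_\vartheta\cosh(tz^*)\le e^{C_0t^2}$ for some $C_0$. Put $\gamma=16C_0\kappa^2$, and choose $\kappa$ so that $6e\gamma<1$. From (\ref{sizes}),
\[
|M_j^\vartheta|_R\le e^{\gamma R^2/K},\qquad|M_j^\vartheta-1|_R\le K^{-1}e^{\gamma R^2}.
\]

The difference $\Delta_j=M_j^1-M_j^0$ is the sum over $q,l\ge0$ of the symmetrizations of
\[
D_{j,q,l}=\frac1{q!\,l!}(E_1-E_0)[\zeta_j^{\otimes q}\otimes\psi_j^{\otimes l}].
\]
By (M1)--(M3), this tensor vanishes if $q+l$ is odd, if $q\le1$, or if $q=2$ and $l\le2$. Every remaining term has $q\ge2$ and $q+l/2\ge7/2$. For fixed such $q,l$, the tensors $D_{j,q,l}$ with different $j$ are orthogonal, because their first factors lie in orthogonal subspaces. Hence (\ref{sizes}) gives
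\[
|\Delta_j|_R\le2K^{-7/2}e^{\gamma R^2},\qquad\Big|\sum_j\Delta_j\Big|_R\le2K^{-3}e^{\gamma R^2}.
\]
Let $\Pi_j=\prod_{l<j}M_l^1\prod_{l>j}M_l^0$. Telescoping gives $M^1-M^0=\sum_j\Delta_j\Pi_j$ and
\[
|\Pi_j-M^0|_R\le\Big(\sum_l|\Delta_l|_R+|M_j^0-1|_R\Big)e^{\gamma R^2}\le3K^{-1}e^{2\gamma R^2}.
\]
Therefore
\[
|M^1-M^0|_R\le\Big|\sum_j\Delta_j\Big|_R|M^0|_R+\sum_j|\Delta_j|_R|\Pi_j-M^0|_R\le8K^{-3}e^{3\gamma R^2}.
\]
Taking $R^2=p/(6\gamma)$ and using $p!\le p^p$, we obtain
\begin{equation}\label{coef}
p!\,\|(M^1-M^0)_p\|^2\le64K^{-6}(6e\gamma)^p,\qquad p\ge1 .
\end{equation}

\medskip\noindent
(Step 3) \emph{The distance.} Let $\mathcal L_\vartheta$ be the density of the block data with respect to the standard Gaussian measure $\mathsf N$. For independent $V,V'$ drawn under $\vartheta,\vartheta'$, symmetry gives
\[
\int\mathcal L_\vartheta\mathcal L_{\vartheta'}\,d\mathsf N=E\cosh\langle V,V'\rangle=\sum_pp!\,\langle(M^\vartheta)_p,(M^{\vartheta'})_p\rangle .
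\]
The series converges by the argument for (\ref{coef}), since $|M^\vartheta|_R\le e^{\gamma R^2}$. So $\int(\mathcal L_1-\mathcal L_0)^2d\mathsf N\lesssim K^{-6}$.

The $V_j$ are independent and centered, so $E_0\|V\|^2\lesssim1$. Jensen's inequality gives $\mathcal L_0\ge\exp(-E_0\|V\|^2/2)\gtrsim1$. Thus the $\chi^2$ divergence for one block is $\lesssim K^{-6}$. The Kullback--Leibler divergence for all blocks together is at most a constant times
\[
h^{-1}K^{-6}=w^{-1}K^{-7}\asymp w^6(n/\epsilon_n^2)^{7/2}\to0 .
\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) H\"older's inequality gives $Q_p\le Q_2^{2-p/2}Q_4^{p/2-1}$, and $EQ_2\le A$. So there are $C_n'\to\infty$ such that $Q_p\ge\rho_n$ implies $Q_4\ge C_n'r_n$, outside an event of uniformly vanishing probability. By Theorem \ref{th:stat}, both errors tend to zero if $C_n\to\infty$ and $C_n=o(C_n')$.

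\smallskip
(ii) We construct a matched pair in $\mathbb R^2$. Divide $[0,1]$ into three equal periods. Each component jumps at most once in each period, at a uniform time. The times are independent of each other and of the jump sizes, with one exception stated below. We describe a component by its three jump sizes, where zero means no jump.

Let $\iota,\iota'$ be independent fair signs. Under $\nu_\vartheta$, choose one of the two scenarios in the corresponding row, each with probability $1/2$. Then exchange the two components with probability $1/2$.
\[
\begin{array}{c|c|c}
&\text{first scenario}&\text{second scenario}\\\hline
\nu_0&(\iota,\iota,0),\ (0,0,0)&(0,0,2\iota),\ (\iota',-\iota',0)\\
\nu_1&(\iota,\iota,0),\ (\iota',-\iota',0)&(0,0,2\iota),\ (0,0,0)
\end{array}
\]
The exception is that in the first scenario of $\nu_1$, the two jumps of the second period occur at the same time.

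\emph{Both are martingale laws.} Under $\nu_0$, a randomly chosen component takes two independent fair steps $\pm1$. If it has returned to zero, the other component takes a fair step $\pm2$. Under $\nu_1$, with probability $1/2$ there is a single fair step $\pm2$. Otherwise the components take independent fair steps $x,y$ in the first period, and then jump together by $\pm(x,-y)$ with a fair sign.

\emph{They are matched.} Property (M1) is clear. Under both laws $z_1$ is uniform on $\{(\pm2,0),(0,\pm2)\}$. Given $z_1=(2\iota,0)$, the table shows that each component separately has the same law under $\nu_0$ and $\nu_1$. The second component is symmetric given the first, so the cross moments vanish. The case $z_1=(0,2\iota)$ is the same. Hence $E[z_s|z_1]$ and $E[z_s\otimes z_t|z_1]$ agree, which gives (M3).

\emph{Bounded intensities.} Let $\nu_*$ be the martingale law under which the six jump sizes are i.i.d.\ uniform on $\{0,\pm1,\pm2\}$ and all times are independent. Put $P_\vartheta=(\nu_\vartheta+\nu_*)/2$. These are again matched martingale laws in the natural filtration.

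Consider a possible history up to time $t$ with no co-jump, that is, a list of jump times, components and sizes. Its density under $P_\vartheta$ is at least $5^{-6}/2$, since $\nu_*$ can produce it with all remaining sizes zero. The density of this history followed by a jump at $t$ is bounded above. The jump intensity is the ratio of the two densities, so it is bounded. After a co-jump there are no further jumps. Hence $d\langle z^{(m)}\rangle_t\lesssim dt$ for both components, and the process (\ref{concat}) belongs to $\mathcal S(A)$ for a small fixed $\sigma$.

Write $\rho_n=(\theta_nr_n)^{p/2-1}$ with $\theta_n\to0$, and take $k=\lceil n\theta_n^{1/2}r_n\rceil$. Along those $n$ for which $k\ge2$, we have $1/n<w\le2\theta_n^{1/2}r_n$, and so $w=o((\epsilon_n^2/n)^{7/12})$. By Proposition \ref{pr:match}, the total variation distance tends to zero along the whole sequence.

Under $P_0$ there is almost surely no co-jump. Under $P_1$, each of the $N\sim1/w$ cells independently contains, with probability $1/4$, a co-jump with $m_s=\sigma\kappa\sqrt w$. With probability tending to one there are at least $1/(5w)$ of them. Since $w\ge\theta_n^{1/2}r_n$, this implies $Q_p\ge\rho_n$ for large $n$. So the two errors of any test sum to at least $1-o(1)$.
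\end{proof}

\begin{proof}[Proof of Corollary \ref{co:size}]
On the stated event $Q_4\ge q\ell_n^2$, so Theorem \ref{th:main}(i) gives the first claim. For the second, we may assume $\ell_n>0$. Use the construction above with $\theta_n=\ell_n^2/r_n$. Then $\sigma\kappa\sqrt w\ge\ell_n$ for large $n$, and we can take $q_0=\sigma^2\kappa^2/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
For the upper bound, apply Theorem \ref{th:main}(i) to $(X,X)$ with noise $(v_l,v_l)$, enlarging $A$ if necessary.

For the lower bound we construct a matched pair in $\mathbb R$. We describe it on $[0,2]$; time is then rescaled. Let $\tau$ be uniform on $\{0,1,2\}$, let $\mathsf W$ be an independent Brownian motion, and put $x=\sqrt\tau\,\mathsf W_1$. Since $x=0$ almost surely identifies $\tau=0$, the variable $\psi=\tau-E[\tau|x]$ satisfies $|\psi|\le1$. Put $v=E\psi^2\in(0,1]$ and $\pi=3v/20$. Under both laws,
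\[
z_t=x+\mathsf U\,(\mathsf W_t-\mathsf W_1)\qquad\text{for }1\le t\le2,
\]
where $\mathsf U\in\{0,1\}$ is drawn at time one. The laws differ as follows.
\begin{itemize}
\item Under $P_0$, $z_t=\sqrt\tau\,\mathsf W_t$ on $[0,1]$. Given the past, $\mathsf U=1$ with probability $(1+\psi)/2$.
\item Under $P_1$, the path on $[0,1]$ is the same with probability $1-\pi$. With probability $\pi$ it is instead a single jump of size $x$ at an independent uniform time. In both cases $\mathsf U$ is an independent fair coin.
\end{itemize}
Both are martingale laws that satisfy (M1), and the paths are continuous under $P_0$. In the jump scenario, the probability of no jump by time $t$ is at least $P(x=0)=1/3$. The squared jumps are therefore compensated at a rate at most $3Ex^2=3$. Hence $d\langle z\rangle_t\lesssim dt$ under both laws.

Since $E[\psi|x]=0$, the law of $(x,\mathsf U,(z_t)_{t\ge1})$ is the same under $P_0$ and $P_1$. This gives (M2). Given these variables and $\mathsf V=[z]_1$, for $s,t\le1$ the conditional mean of $z_s$ is $sx$, and that of $z_sz_t$ is $stx^2+(s\wedge t-st)\mathsf V$. So (M3) reduces to the equality of $E[\mathsf Vz_2^l]$ under the two laws for $l=0,1,2$.

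For $l=0$ both values equal $E\tau=1$, and for $l=1$ both vanish. For $l=2$ we have $E[\mathsf Vz_2^2]=E[\mathsf V(x^2+\mathsf U)]$. This equals $E\tau^2+(1+v)/2$ under $P_0$, and $(1+2\pi)E\tau^2+1/2$ under $P_1$. The two agree because $E\tau^2=5/3$.

Now choose $k$ as in the proof of Theorem \ref{th:main}(ii) and apply Proposition \ref{pr:match}. Under $P_1$, the law of large numbers gives $\sum_s|\Delta X_s|^p\gtrsim w^{p/2-1}$ with probability tending to one. The conclusion follows as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:single}]
Write $r=r_n^*$ and $\rho=\rho_n$.

\smallskip
\emph{Upper bound.} The cells $I_j$ have length $w\in[r^4,2r^4]$, and $\epsilon_n^2\log n/(nw)\le r^2$. By sub-Gaussianity, the largest noise average is $O_P(r)$. Let $d_j\in\mathbb R^2$ be the signal part of $\check Y_{j+1}-\check Y_{j-1}$. Its kernel equals one on $I_j$ and is supported on three cells.

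By Lemma \ref{le:basic}(b), $\sum_j(d_j^{(1)}d_j^{(2)})^2\le12B+O_P(w)$. So $S_n^*=O_P(r)$ on $\{B=0\}$. By Lemma \ref{le:basic}(a),
\[
\sum_j\sum_{s\in I_j}\|\Delta X_s\|^2\|d_j-\Delta X_s\|^2=O_P(r^4).
\]
A jump of norm at least $\rho$ occurs within $3w$ of $0$ or $1$ with probability $\lesssim w/\rho^2\to0$. Outside this event, $Q_\infty\ge\rho$ implies $S_n^*\ge\rho-O_P(r^2/\rho)-O_P(r)$. Both errors therefore tend to zero.

\smallskip
\emph{Lower bound.} The risk is nonincreasing in $\rho$, so we may assume $\rho=\theta r$ with $1/\log n\le\theta\to0$. Take cells of $k=\lfloor nr^4\rfloor$ observations. Put $w=k/n\asymp r^4$ and $q=c_0w/\rho^2\to0$, where $c_0>0$ is a small constant.

The cells are independent. Each jump below has size $\pm\rho$ with an independent fair sign, and occurs at a uniform time in the stated half of the cell. Under the first hypothesis a cell evolves as follows.
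\begin{itemize}
\item With probability $q$, $X^{(1)}$ jumps in the first half. It then jumps again in the second half with probability $q$.
\item With probability $q$, only $X^{(2)}$ jumps, in the second half.
\item Otherwise nothing happens.
\end{itemize}
The second hypothesis makes two changes. Whenever the second jump of $X^{(1)}$ cancels the first, $X^{(2)}$ jumps at the same moment. The probability that only $X^{(2)}$ jumps is lowered to $q-q^2/2$.

Both processes are martingales with jump intensities $\lesssim q/w$, so they belong to $\mathcal S(A)$ for small $c_0$. The first has no co-jump. The second has a co-jump with $m_s=\rho$ with probability tending to one, because $q^2/w\asymp\theta^{-4}\to\infty$.

Reveal the path of $X^{(2)}$ and the values of $X^{(1)}$ at the cell ends. These have the same joint law under both hypotheses, which settles the case $k=1$. If $k\ge2$, then $r^6=\epsilon_n^2\log n/n$, and so $k\rho^2/\epsilon_n^2\le\theta^2\log n$.

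Given the revealed variables, the laws in a cell differ only if the increment of $X^{(1)}$ over the cell is zero. In that case the centered and scaled observations of $X^{(1)}$ are standard Gaussian under one hypothesis. Under the other they are shifted, with probability $\pi$, by a random vector of squared norm at most $\theta^2\log n$. Here $\pi=q/2$ if $X^{(2)}$ jumps, which has probability $q$, and $\pi\lesssim q^2$ otherwise.

The $\chi^2$ divergence of this mixture from the standard Gaussian law is at most $\pi^2n^{\theta^2}$, and it bounds the squared Hellinger distance. Summing over the cells, the squared Hellinger distance between the two hypotheses is at most a constant times
\[
w^{-1}q^3n^{\theta^2}\asymp r^2\theta^{-6}n^{\theta^2}\to0 .
\]
So the two errors of any test sum to at least $1-o(1)$.
\end{proof}

\end{document}
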